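# A short proof of the convergence rate of sparse group principal component analysis via double thresholding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse group principal component analysis (SGPCA) estimates a leading eigenvector by power iteration with group-wise and entry-wise soft thresholding. Xu, Lei and Roeder (2026) state a convergence rate for it under hierarchical sparsity. We derive this rate from one standard concentration bound and a short deterministic argument. The key observation is that a vector of bounded length has few groups above the threshold, so the iterates stay sparse whichever groups they select. We also show that the theorem as printed is false on part of its range, because the group selection step of its initialization can fail. We prove it for the unchanged estimator on exactly those sequences of dimensions for which it is true. With that step omitted, the same proof covers the whole printed range.

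## 1. Introduction

In single-cell studies, each of $G$ genes is measured in $T$ cell types for each of $n$ subjects. A coordinated expression program usually involves few genes, and each of them in only some cell types. Estimating such a program is a principal component problem with sparsity both between and within groups of coordinates.

Xu, Lei and Roeder (2026) introduced SGPCA for this problem. Their main result, Theorem 3.1, bounds its error in a single-spike model with probability $1-O(G^{-2})$. Their analysis is deferred to three supplementary appendices and is organized around oracle sets of strong groups and strong coordinates, in the manner of Ma (2013). The obstacle in any such analysis is that each iterate depends on the matrix that multiplies it. Ma handles this by running an auxiliary iteration on the oracle coordinates, bounding the error of the oracle eigenvector, tracking the auxiliary iterates, and proving that they coincide with the real ones.

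In this paper we bound only the number of groups that survive thresholding. Put $\delta=\sqrt{\log G/n}$. The sample covariance matrix is close to its mean on every set of at most $c\delta^{-2}$ groups, for a small constant $c$. The group threshold is a large multiple of $\delta$, so no more than a third of that many groups can exceed it. The iteration therefore never leaves the region where the sample covariance is accurate. There it contracts like ordinary power iteration, because soft thresholding is 1-Lipschitz.

This gives three contributions. First, the proof uses one probabilistic event and no auxiliary iteration, oracle eigenvector, eigenvector perturbation theorem or support recovery argument. Second, its conclusion holds for every entry-wise threshold constant and for all sufficiently late iterations at once. Third, we determine when the printed theorem is correct: this happens if and only if $\min\{T,\log G/\log n\}$ is bounded. In particular it is correct for bounded group size, and for polynomially many groups. For all other sequences of dimensions we give a counterexample, so there we necessarily prove a repaired statement. The repair deletes one line of the initialization and keeps the hypotheses, the rate and the probability.

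### 1.1. Other Related Works

Several ingredients of our argument are known. Yuan and Zhang (2013) analyzed a sparse power method through the spectral norms of small submatrices of the noise. Wang, Lou and Pananjady (2023) treat a projected power method for unions of subspaces, and Kumar et al. (2026) treat a restarted truncated power method. In these algorithms a truncation or projection fixes the size of the support. SGPCA uses fixed threshold levels, so the size of its support has to be proved small.

In sparse regression, Xiao and Zhang (2013) used restricted eigenvalues to show that soft-thresholded iterates stay sparse. Our counting step is a version of that idea, made short by the normalization of the iterates. Our bound on the thresholding error is a block form of the shrinkage arguments of Donoho and Johnstone (1994) and Donoho (1995). Diagonal thresholding is due to Johnstone and Lu (2009). We analyze it by comparing Rayleigh quotients, as Vu and Lei (2012) do for constrained PCA.

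We have not seen the supplementary appendices of Xu, Lei and Roeder (2026). Our description of their analysis rests on their main text, and we use none of their results.

### 1.2. Notation and Organization

The coordinates $[p]=\{1,\dots,p\}$ are split into groups $I_1,\dots,I_G$ of size $T$. For $A\subseteq[G]$, let $\Psi(A)=\bigcup_{g\in A}I_g$. The restrictions of a vector $y$ to $I_g$, to $\Psi(A)$ and to a set $J$ of coordinates are $y_{(g)}$, $y_{(A)}$ and $y_J$, padded with zeros when needed. The Euclidean norm is $\|\cdot\|$, the standard basis is $(e_j)$, and $\wedge,\vee$ denote minimum and maximum. The symbol $\lesssim$ hides a constant independent of $n$. The letter $\pi$ always denotes a tuning constant.

Section 2 recalls the algorithm, Section 3 states the assumptions and results, and Section 4 discusses their scope. Appendices A and B contain the complete proof of the rate. Appendix C contains the counterexamples, which that proof does not use.

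## 2. Methodology

The rows of the data matrix $X\in\mathbb R^{n\times p}$ are independent and identically distributed, with

$$x_i=\lambda q_iv+\epsilon_i,\qquad i\in[n].$$

Here $v$ is an unknown unit vector and $\lambda>0$ is fixed. Write $\hat\Sigma=X^\top X/n$.

### 2.1. Double-Thresholding Algorithm

The block and scalar soft-thresholding maps are

$$\mathrm{bst}(y;a)=(1-a/\|y\|)_+\,y,\qquad \mathrm{st}(t;b)=(1-b/|t|)_+\,t,$$

and both send zero to zero. Applying $\mathrm{st}$ to each entry, define $D:\mathbb R^p\to\mathbb R^p$ by

$$D(y)_{(g)}=\mathrm{st}\big(\mathrm{bst}(y_{(g)};a);b\big).$$

Both maps are proximal maps of convex functions, so $D$ is 1-Lipschitz on each group.

**Algorithm 1** (SGPCA for one component). Given $\hat v^{(0)}$ and levels $a,b$, compute

$$\hat v^{(k+1)}=\frac{D(\hat\Sigma\hat v^{(k)})}{\|D(\hat\Sigma\hat v^{(k)})\|},\qquad k=0,1,2,\dots$$

## 3. Statistical Property

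The assumptions and tuning parameters below are those of Xu, Lei and Roeder (2026).

**Formal Setup.** The dimensions $G$ and $T$ may vary with $n$.

**Condition 3.1.** The variables $q_i$ and $\epsilon_{ij}$ are mutually independent, with mean zero and variance one. For constants $K_q,K_\epsilon$ and all $t>0$,

$$\mathbb P(|q_i|\ge t)\le2e^{-t^2/K_q^2},\qquad \mathbb P(|\epsilon_{ij}|\ge t)\le2e^{-t^2/K_\epsilon^2}.$$

**Condition 3.2.** $G\to\infty$, $\log G=o(n)$ and $1\le T=o(\log G)$.

The population covariance is $\Sigma=I+\lambda^2vv^\top$. The loss between unit vectors is

$$d(u,v)=\|uu^\top-vv^\top\|_F^2=2\sin^2\theta(u,v),$$

where $\sin\theta(u,v)$ is the distance from either vector to the line spanned by the other.

**Hierarchical Sparsity Assumptions.** Fix $r\in(0,2)$ and number the groups in decreasing order of $\|v_{(g)}\|$. For every $g\in[G]$, assume

$$\|v_{(g)}\|\le m_G\,g^{-1/r},\tag{3.1}$$

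$$\text{the $j$th largest of }\big(|v_l|\big)_{l\in\Psi([g])}\text{ is at most }m_{(g)}\,j^{-1/r},\qquad j\in[gT].\tag{3.2}$$

The radii $m_G$ and $m_{(g)}$ are uniformly bounded.

**Initialization by Diagonal Thresholding.** The starting vector comes from Algorithm 3 of Xu, Lei and Roeder (2026), which we restate.

**Algorithm 2** (initialization).

1. *Group selection.* Let $\mathcal B_G=\{g:\sum_{j\in I_g}\hat\Sigma_{jj}\ge T+\pi_n\}$, where $\pi_n=\pi\sqrt{\log G/n}$.
2. *Entry selection.* Let $\mathcal B=\{j\in\Psi(\mathcal B_G):\hat\Sigma_{jj}\ge1+\omega_n\}$, where $\omega_n=\omega\sqrt{\log(T|\mathcal B_G|)/n}$.
3. Return a leading unit eigenvector $\hat v^{(0)}$ of $\hat\Sigma_{\mathcal B\mathcal B}$, padded with zeros.

To *omit group selection* means to replace step 1 by $\mathcal B_G=[G]$. This gives ordinary diagonal thresholding.

**Key Quantities.** Let $h(x)=x^2/(1+x)$. For fixed $\alpha,\beta>0$, set

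$$\alpha_n=\alpha\sqrt{\frac{\log G}{nh(\lambda^2)}},\qquad \mathcal G=\{g:\|v_{(g)}\|\ge\alpha_n\},\qquad \beta_n=\beta\sqrt{\frac{\log(T|\mathcal G|)}{nh(\lambda^2)}}.$$

Algorithm 1 is run with $a=\eta\alpha_n$ and $b=\tau\beta_n$, for constants $\eta,\tau$. Its error will be controlled by the deterministic quantity

$$R^2=\sum_{g\in[G]}\big(\|v_{(g)}\|^2\wedge\alpha_n^2\big)+\sum_{j\in\Psi(\mathcal G)}\big(v_j^2\wedge\beta_n^2\big).$$

**Lemma 3.1.** *Under Condition 3.2 and (3.1)–(3.2), for large $n$ the set $\mathcal G$ is nonempty and*

$$R^2\lesssim\Big(\Big(\frac{m_G}{\alpha_n}\Big)^r\wedge G\Big)\alpha_n^2+\Big(\Big(\frac{m_{(|\mathcal G|)}}{\beta_n}\Big)^r\wedge T\Big(\frac{m_G}{\alpha_n}\Big)^r\Big)\beta_n^2=o(1).$$

*The second term is read as zero if $\beta_n=0$.*

### 3.1. Main Results

**Theorem 3.1.** *Assume Conditions 3.1 and 3.2 and (3.1)–(3.2). Suppose that either*

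*(a) Algorithm 2 is used unchanged and, for some constant $M\ge1$ and all large $n$,*

$$T\wedge\frac{\log G}{\log n}\le M;\tag{3.3}$$

*or (b) Algorithm 2 is used with group selection omitted.*

*Let $\eta,\pi,\omega$ be sufficiently large constants, and let $\tau\ge0$ be any constant. For all large $n$, with probability at least $1-G^{-2}$, every iterate of Algorithm 1 is well defined and*

$$d(v,\hat v^{(K)})\lesssim R^2+(1+\lambda^2)^{-K}\qquad\text{for all }K\ge0.\tag{3.4}$$

*In particular, for all $K\ge\log n/\log(1+\lambda^2)$,*

$$d(v,\hat v^{(K)})\lesssim\Big(\Big(\frac{m_G}{\alpha_n}\Big)^r\wedge G\Big)\alpha_n^2+\Big(\Big(\frac{m_{(|\mathcal G|)}}{\beta_n}\Big)^r\wedge T\Big(\frac{m_G}{\alpha_n}\Big)^r\Big)\beta_n^2+\frac{\lambda^4+\lambda^2+1}{\lambda^4}\,\frac{\log G}{n},\tag{3.5}$$

*and the right-hand side tends to zero.*

Inequality (3.5) is the bound of Xu, Lei and Roeder (2026), with an explicit constant in their choice $K\asymp\log n$. They state it for the unchanged initialization without (3.3). The next result shows that (3.3) cannot be dropped or weakened.

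**Proposition 3.1.** *Assume Condition 3.2, let $v=e_1$ with $1\in I_1$, and use Algorithm 2 unchanged.*

*(a) Suppose $T\wedge(\log G/\log n)\to\infty$. For each $\pi>0$ there are distributions satisfying Condition 3.1 with $K_q=K_\epsilon=2$ such that, for any constants $\eta,\omega>0$ and $\tau\ge0$, with probability tending to one,*

$$|v^\top\hat v^{(K)}|\le4(1+\lambda)/n\qquad\text{for all }K\ge1.$$

*(b) Suppose that all $q_i$ and $\epsilon_{ij}$ are standard normal and $T\log G/n\to\infty$. For each $\pi>0$ and each sufficiently large $\omega$, we have $\mathbb P(\mathcal B=\emptyset)\ge G^{-o(1)}$. Thus the estimator is undefined with probability much larger than $G^{-2}$.*

If (3.3) fails for every $M$, part (a) applies along a subsequence, and the estimator is not even consistent. Part (b) shows that assuming Gaussian data does not rescue the printed statement. It applies, for example, when $T\asymp n^{0.6}$ and $\log G\asymp n^{0.7}$.

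**Interpretation of the error terms.** In our proof, the first term of (3.5) pays for the noise and for the bias of group thresholding. The second pays for the bias of entry-wise thresholding. The third only absorbs the optimization error $(1+\lambda^2)^{-K}\le1/n$.

**Remark 3.1** (Role of the entry-wise threshold). The proof never needs the level $b$ to dominate the noise, which is why $\tau$ is arbitrary. For $\tau=0$, Step 3 of Lemma B.1 gives (3.5) without its second term.

## 4. Discussion

The rate of SGPCA follows from a bound on the size of the support of its iterates, with no information on where that support lies. Accordingly, our argument does not give the exclusion of weak coordinates that Ma (2013) proves for entry-wise thresholding. That property is not part of the theorem considered here. We also rely on the Lipschitz property of soft thresholding, so hard thresholding would need a separate argument.

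The restriction (3.3) comes only from the initialization. A sum of $T$ sample variances fluctuates more as $T$ grows, while $\pi_n$ does not depend on $T$. Group selection can then admit many noise groups or discard the signal. Neither problem arises with a fixed number of cell types, and omitting the step removes both.

## Appendix A: Technical Tools

From now on $n$ is large, and

$$\delta=\sqrt{\log G/n},\qquad \mu=1+\lambda^2,\qquad W=\hat\Sigma-\Sigma.$$

Condition 3.2 gives $\delta\to0$ and $T\le\log G$.

**Proof of Lemma 3.1.** If $0\le c_j\le mj^{-1/r}$ for $j\in[N]$, and $t>0$, then

$$\sum_{j\le N}(c_j^2\wedge t^2)\le Nt^2\wedge\int_0^\infty(m^2x^{-2/r}\wedge t^2)\,dx\le\frac2{2-r}\Big(\Big(\frac mt\Big)^r\wedge N\Big)t^2.\tag{A.1}$$

With (3.1), this bounds the first sum in $R^2$ by the first term, which is $O(\delta^{2-r})$. That sum would equal one if $\mathcal G$ were empty. So $\mathcal G=[g]$ for some $g\ge1$, and (3.1) gives $g\le(m_G/\alpha_n)^r$. Now (3.2) and (A.1) with $N=Tg$ bound the second sum by the second term. This is also $O(\delta^{2-r})$, since $\beta_n\lesssim\delta$. ∎

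The next lemma is the only probabilistic step. For $A\subseteq[G]$, let

$$V_A=\operatorname{span}\big(\{v\}\cup\{e_j:j\in\Psi(A)\}\big).$$

Including $v$ costs one dimension and saves us from approximating $v$ by a sparse vector.

**Lemma A.1.** *There is a constant $L\ge2$, depending only on $\lambda,K_q,K_\epsilon$, such that with probability at least $1-G^{-2}$,*

$$|y^\top Wz|\le L\delta\sqrt{|A|}\,\|y\|\|z\|\qquad\text{whenever }1\le|A|\le\delta^{-2}\text{ and }y,z\in V_A.\tag{A.2}$$

*Proof.* We use two textbook facts (Vershynin, 2012, Sections 5.2.2–5.2.4).

First, for a fixed unit vector $w$, the variables $w^\top x_i$ are independent and sub-Gaussian with parameter $O(\lambda K_q+K_\epsilon)$. Bernstein's inequality for their squares gives

$$\mathbb P(|w^\top Ww|>t)\le2e^{-c_0n(t^2\wedge t)},\qquad c_0=c_0(\lambda,K_q,K_\epsilon)>0.$$

Second, the unit sphere of an $m$-dimensional space has a $1/4$-net of at most $9^m$ points. The norm of a symmetric bilinear form on that space is at most twice the largest absolute value of its quadratic form on the net.

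For $k\le\delta^{-2}$, the nets of all $V_A$ with $|A|=k$ contain at most $G^k9^{kT+1}\le G^{6k}$ points in total. The level $t=L\delta\sqrt k/2$ satisfies $n(t^2\wedge t)\ge(Lk/2)\log G$. With $L=2\vee(18/c_0)$, the probability that (A.2) fails is at most $\sum_{k\ge1}2G^{-3k}\le G^{-2}$. ∎

## Appendix B: Proof of Theorem 3.1

Assume (A.2) throughout this appendix. Everything that follows is deterministic.

Define $\kappa\in(0,1)$ and $s$ by

$$\frac{1+\kappa}{1-\kappa}=\sqrt\mu,\qquad s=\frac{\kappa^2}{3L^2\delta^2}.$$

Then $s\ge1$ for large $n$, and (A.2) implies

$$\|(Wy)_{(A)}\|\le\kappa\|y\|\qquad\text{whenever }|A|\le3s\text{ and }y\in V_A.\tag{B.1}$$

The product $a\sqrt s$ is a fixed positive multiple of $\eta$. Take $\eta$ so large that $a\sqrt s\ge\mu+1$. This also gives $a\ge L\delta$.

Call a unit vector $u$ *good* if it is supported on at most $s$ groups and $\sin\theta(u,v)\le\kappa$.

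**Lemma B.1** (One iteration). *If $u$ is good, then $u^+=D(\hat\Sigma u)/\|D(\hat\Sigma u)\|$ is well defined and good, and*

$$\sin\theta(u^+,v)\le\mu^{-1/2}\sin\theta(u,v)+CR,$$

*where $C$ depends only on $\lambda,\eta,\tau$.*

*Proof.* Write $u=cv+z$ with $z\perp v$. Then $\|z\|=\sin\theta(u,v)$ and $1-\kappa\le|c|\le1$. Let $A_0$ be the set of groups on which $u$ is nonzero. The vectors $u$, $cv$ and $z$ all lie in $V_{A_0}$.

*Step 1: counting.* For $y\in\{u,cv\}$, at most $s$ groups satisfy $\|(\hat\Sigma y)_{(g)}\|>a$. Otherwise, add $\lfloor s\rfloor+1$ such groups to $A_0$ to form a set $A$ with $|A|\le3s$. Then (B.1) gives the contradiction

$$\mu+1\le a\sqrt s<\|(\hat\Sigma y)_{(A)}\|\le\|\Sigma y\|+\kappa\le\mu+\kappa.$$

Put $w=c\hat\Sigma v$. We have shown that $D(\hat\Sigma u)$ and $D(w)$ are each supported on at most $s$ groups.

*Step 2: the Lipschitz bound.* Let $A$ be the union of $A_0$ and these two sets of groups. Since $\hat\Sigma u-w=\hat\Sigma z=z+Wz$, the Lipschitz property and (B.1) give

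$$\|D(\hat\Sigma u)-D(w)\|\le\|(z+Wz)_{(A)}\|\le(1+\kappa)\|z\|.$$

*Step 3: the thresholding error.* By (A.2) with $A=\{g\}$, we have $\|w_{(g)}-\mu cv_{(g)}\|\le L\delta\le a$ for every $g$. Hence $\mathrm{bst}(w_{(g)};a)$ has norm at most $\mu\|v_{(g)}\|$ and lies within $2a$ of $\mu cv_{(g)}$. The map $\mathrm{st}(\cdot\,;b)$ is 1-Lipschitz and moves a number $t$ by $|t|\wedge b$. Therefore

$$\|D(w)_{(g)}-\mu cv_{(g)}\|\le\min\Big\{2\mu\|v_{(g)}\|,\ \ 2a+\Big(\sum_{j\in I_g}(\mu^2v_j^2\wedge b^2)\Big)^{1/2}\Big\}.$$

Use the first bound for $g\notin\mathcal G$ and the second for $g\in\mathcal G$. Summing squares gives $\|D(w)-\mu cv\|\le C_1R$, with $C_1=3(\mu\vee\eta\vee\tau)$.

Steps 2 and 3 together yield

$$\Big\|\frac{D(\hat\Sigma u)}{\mu c}-v\Big\|\le\frac{(1+\kappa)\|z\|+C_1R}{\mu(1-\kappa)}=\mu^{-1/2}\|z\|+CR.$$

Since $R\to0$, the right side is at most $\kappa<1$ for large $n$. So $D(\hat\Sigma u)\ne0$, and the left side is at least $\sin\theta(u^+,v)$. With Step 1, this proves the lemma. ∎

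**Lemma B.2** (Initialization). *In both cases of Theorem 3.1, $\hat v^{(0)}$ is well defined and good.*

*Proof.* Take $\pi\ge ML+1$ and $\omega\ge\sqrt{3M}(L+1)$, with $M=1$ in case (b). By (A.2),

$$|\hat\Sigma_{jj}-1-\lambda^2v_j^2|\le L\delta\qquad\text{for all }j.\tag{B.2}$$

*The set $\mathcal B$ carries almost all of $v$.* Let $t_n=(\pi+2\omega+LT)\delta$ in case (a), and $t_n=(2\omega+L)\delta$ in case (b). Then $t_n\to0$, because (3.3) gives either $T\le M$ or $T\le\log G\le M\log n$. By (B.2) and $\omega_n\le2\omega\delta$, every $j$ with $\lambda^2v_j^2\ge t_n$ belongs to $\mathcal B$. So (A.1) and (3.2) with $g=G$ give

$$1-\|v_{\mathcal B}\|^2\le\sum_j\big(v_j^2\wedge(t_n/\lambda^2)\big)\to0.$$

In particular $\mathcal B$ is nonempty.

*The set $\mathcal B$ meets at most $\mu/\delta$ groups.* There are three possibilities.

- Suppose $\omega_n\ge(L+1)\delta$, as always holds in case (b). By (B.2), each $j\in\mathcal B$ has $\lambda^2v_j^2\ge\delta$. So $|\mathcal B|\le\lambda^2/\delta$.
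- Suppose that we are in case (a) and $T\le M$. Summing (B.2) over a group shows that each $g\in\mathcal B_G$ has $\lambda^2\|v_{(g)}\|^2\ge\delta$. So $|\mathcal B_G|\le\lambda^2/\delta$.
- Otherwise $\omega_n<(L+1)\delta$ and $\log G\le M\log n$. Then $\log|\mathcal B_G|\le\omega^{-2}(L+1)^2\log G\le\frac13\log n$. So $|\mathcal B_G|\le n^{1/3}\le1/\delta$.

By (A.2), every unit vector $y$ supported on $\mathcal B$ now satisfies $|y^\top Wy|\le L\sqrt{\mu\delta}$. Among these vectors, $\hat v^{(0)}$ maximizes $y^\top\hat\Sigma y=1+\lambda^2(v^\top y)^2+y^\top Wy$. Comparison with $v_{\mathcal B}/\|v_{\mathcal B}\|$ gives

$$(v^\top\hat v^{(0)})^2\ge\|v_{\mathcal B}\|^2-2L\sqrt{\mu\delta}/\lambda^2\to1.$$

Finally, $\mu/\delta\le s$ for large $n$. ∎

**Proof of Theorem 3.1.** By Lemma A.1, (A.2) holds with probability at least $1-G^{-2}$. On that event, Lemmas B.1 and B.2 show by induction that all iterates are good and

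$$\sin\theta(\hat v^{(K)},v)\le\mu^{-K/2}+\frac{CR}{1-\mu^{-1/2}}.$$

Squaring gives (3.4). If $K\ge\log n/\log\mu$, then $\mu^{-K}\le1/n$, and Lemma 3.1 gives (3.5) and consistency. ∎

## Appendix C: Proof of Proposition 3.1

The vector $v=e_1$ satisfies (3.1)–(3.2) with all radii equal to one. A *sign* means a variable uniform on $\{-1,1\}$.

**Proof of (a).** We arrange for about $n^3$ noise groups to be selected. This is enough to overwhelm the signal, but too few to make $\omega_n$ large.

*The model.* Let $T_0=\lceil2\pi^2\rceil$ and $m=nT_0$. Let $\xi$ be a sum of $m$ independent signs, and put $\rho=\mathbb P(\xi\ge n\pi_n)$. For each possible value $t$ of $\xi$, the method of types (Cover and Thomas, 2006, Theorem 11.1.4) gives

$$\mathbb P(\xi=t)\ge(m+1)^{-2}e^{-m\,\mathrm{KL}}\ge(m+1)^{-2}e^{-t^2/m}.$$

Here $\mathrm{KL}\le(t/m)^2$ is the relative entropy of $\mathrm{Bernoulli}(\frac12+\frac t{2m})$ with respect to $\mathrm{Bernoulli}(\frac12)$. Take $t\in[n\pi_n,n\pi_n+2]$. Since $n=G^{o(1)}$, we get $\rho\ge G^{-1/2-o(1)}$, and so $N=\lceil n^3/\rho\rceil=o(G)$.

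In each of the groups $2,\dots,N+1$, let the first $T_0$ noise coordinates take the values $0,\sqrt2,-\sqrt2$ with probabilities $\frac12,\frac14,\frac14$. For these coordinates, $\epsilon_{ij}^2-1$ is a sign. Let all other noise coordinates, and the $q_i$, be signs. Condition 3.1 holds with $K_q=K_\epsilon=2$.

*The initialization.* The groups $2,\dots,N+1$ are selected independently with probability $\rho$, and later groups are never selected. By Chebyshev's inequality, with probability tending to one, between $n^3/2$ and $2n^3$ noise groups are selected. In that case $\omega_n=O(\sqrt{\log n/n})=o(\pi_n)$. Each selected noise group has a coordinate with $\hat\Sigma_{jj}\ge1+\pi_n/T_0\ge1+\omega_n$, so $|\mathcal B|\ge n^3/2$. As $\hat\Sigma_{\mathcal B\mathcal B}$ has rank at most $n$,

$$\|X\hat v^{(0)}\|^2=n\lambda_{\max}(\hat\Sigma_{\mathcal B\mathcal B})\ge\operatorname{tr}\hat\Sigma_{\mathcal B\mathcal B}\ge|\mathcal B|\ge n^2.$$

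*The iteration.* Fix a set $J$ of $n^3$ coordinates in groups beyond $N+1$, and let $X_J$ consist of the corresponding columns. Its entries are independent signs, so $\mathbb E\|X_JX_J^\top-n^3I\|_F^2\le n^5$. Hence, with probability tending to one, $\|X_J^\top w\|\ge n^{3/2}\|w\|/2$ for all $w\in\mathbb R^n$.

Let $u$ be a unit vector with $\|Xu\|\ge n$, and put $y=\hat\Sigma u$ and $u^+=D(y)/\|D(y)\|$. The map $D$ moves each coordinate by at most $a+b\le1/4$, so

$$\|D(y)\|\ge\|y_J\|-n^{3/2}/4\ge\sqrt n\,\|Xu\|/4.$$

It also multiplies each coordinate by a number in $[0,1]$, so

$$\|D(y)\|\le y^\top u^+\le\|Xu\|\,\|Xu^+\|/n.$$

Together these give $\|Xu^+\|\ge n^{3/2}/4\ge n$. Moreover,

$$|v^\top u^+|\le\frac{|y_1|}{\|D(y)\|}\le\frac{\|Xe_1\|\,\|Xu\|/n}{\sqrt n\,\|Xu\|/4}\le\frac{4(1+\lambda)}n.$$

Induction from $u=\hat v^{(0)}$ proves (a). ∎

**Proof of (b).** The assumptions imply $T\to\infty$ and $\log G\ge\sqrt n$ for large $n$. By Stirling's formula and the inequality $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, the $\chi^2_m$ density at $m+t$ is at least a constant times $m^{-1/2}e^{-t^2/(2m)}$ when $|t|\le m/2$. Integrating over a unit interval gives, for either sign and an absolute constant $c_1>0$,

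$$\mathbb P\big(\pm(\chi^2_m-m)\ge t\big)\ge c_1m^{-1/2}e^{-t^2/m},\qquad0\le t\le m/2-1.\tag{C.1}$$

Take $m=nT$ and $t=n\pi_n$, so that $t^2/m=\pi^2\log G/T=o(\log G)$. This shows that the groups $2,\dots,G$ are selected independently, each with probability at least $G^{-o(1)}$.

Let $E$ be the event that at least $\sqrt G$ of them are selected and that $|W_{jj}|\le L\delta$ for all $j\notin I_1$. Chebyshev's inequality and Lemma A.1 give $\mathbb P(E)\to1$. If $\omega\ge2L$, then on $E$ we have $\omega_n>L\delta$, and hence $\mathcal B\subseteq I_1$.

The variable $n\sum_{j\in I_1}\hat\Sigma_{jj}$ is independent of $E$. It equals $\mu U+V$, with independent $U\sim\chi^2_n$ and $V\sim\chi^2_{n(T-1)}$. Group 1 is rejected if $U\le2n$ and $V\le n(T-1)-2\mu n$. The first event has probability at least $1/2$. By (C.1), the second has probability at least $G^{-o(1)}$, because $4\mu^2n/(T-1)=o(\log G)$. When both occur together with $E$, the set $\mathcal B$ is empty. ∎
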